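# Multi-Rate Control of a Scalar Plant over AWGN Channels: Memoryless Maps Come Within a Constant of Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider mean-square stabilization of a scalar Gaussian plant with pole $\alpha>1$ over an additive white Gaussian noise (AWGN) channel that is used $K$ times per sample under a long-term average power constraint. The capacity per sample must be at least $\log\alpha$. We ask how much more is needed when the encoder and decoder are a fixed pair of memoryless maps, as in control via Shannon–Kotel'nikov mappings. We prove that a universal constant number of additional nats per sample suffices for every $\alpha$ and $K$, and that the required excess tends to zero at high SNR. By contrast, the signal-to-distortion criterion used so far to design such maps loses an amount linear in $K$ at low SNR. We also prove that for every $K\ge2$ the excess is strictly positive, even if the encoder has unlimited memory. If the maps may vary with period $T$, then for fixed $\alpha$ and $K\ge2$ the least excess is of order $1/T$, up to a factor $\log^{3/2}(2T)$. The construction runs a pipelined feedback code whose memory is the state of the loop itself.

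## I. Introduction

A communication link usually signals faster than the plant it serves is sampled, so each sample can be conveyed over several channel uses. With $K$ uses of an AWGN channel per sample, a scalar plant with pole $\alpha$ can be stabilized only if

$$\log\alpha\le \tfrac K2\log(1+\mathrm{SNR}). \tag{1}$$

For $K=1$, memoryless linear maps approach this limit [3], [4]. For $K\ge2$, linear time-invariant codes do no better than repetition, which requires $\alpha^2<1+K\,\mathrm{SNR}$ [5], [6]. Nonlinear schemes that approach (1) are known for plants without process noise [7], [8]. The anytime codes of Sahai and Mitter [9] accommodate disturbances. Their observer needs little memory, but their controller decodes from the history of channel outputs.

Khina, Pettersson, Kostina and Hassibi [1], [2] proposed a much simpler architecture. One nonlinear map sends the current prediction error to $K$ channel inputs, a second map returns an estimate of it, and the rest of the loop is linear. They proved stability when $\alpha^2<1+\mathrm{SDR}_0$, where $\mathrm{SDR}_0$ is the one-shot signal-to-distortion ratio guaranteed by the maps. This falls short of (1), and the search for better maps was left open. Since nothing is coded across samples, one might expect the architecture to pay the usual penalties of a code of length $K$.

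We show that it does not. Let $\Delta_T$ be the least excess of capacity over $\log\alpha$, in nats per sample, with which memoryless maps of period $T$ can stabilize the plant. Time-invariant maps correspond to $T=1$. With $\beta=\alpha^{1/K}$, we prove

$$\frac{c'}{T\beta\log^{3/2}(2T\beta)}\;\le\;\Delta_T\;\le\;\frac cT\left(\frac{\log(1+\beta^2)}{\beta^2}\right)^{1/3}.$$

The upper bound holds for all $\alpha>1$, $K$ and $T$, with an absolute constant $c$. The lower bound holds for $K\ge2$ and $\alpha\ge\alpha_0>1$, with $c'$ depending on $K$ and $\alpha_0$. Thus one fixed pair of maps loses at most a constant, however large $K$ is. For $K\ge2$ this loss cannot be removed, but a clock makes it arbitrarily small.

The scheme deliberately leaves large errors in the state, at positions from which the encoder can read them at the next sample. Channel use $k+1$ then corrects the error made by channel use $k$ one sample earlier. This implements the iteration of Schalkwijk and Kailath [10], applied to integer-valued errors in the spirit of [11]. The lower bound tracks the entropy of the state at a coarse resolution, a device familiar from the study of self-similar measures [13].

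Our results concern stabilizability. The maps are discontinuous, the constant $c$ is not optimized, and the resulting linear-quadratic Gaussian (LQG) cost is finite but may be very large.

## II. Problem Setup

The plant and the measurement are

$$x_{t+1}=\alpha x_t+w_t+u_t,\qquad y_t=x_t+v_t .$$

Here $\alpha>1$, $x_0$ is Gaussian, and $w_t,v_t$ are white Gaussian noises of powers $W>0$ and $V\ge0$. The channel is $b_t=a_t+n_t$ with $n_t\sim\mathcal N(0,I_K)$. All noises and $x_0$ are independent, and logarithms are natural. The input must satisfy

$$\limsup_{H\to\infty}\frac1H\sum_{t<H}\mathbb E|a_t|^2\le K\,\mathrm{SNR}. \tag{2}$$

We use the steady-state form of the architecture of [1]. The observer knows the past controls and computes the Kalman estimate $\hat x^{\rm t}_{t|t}$ with a filter in steady state. The controller applies a decoding map $g_t$ and a gain $L$ with $|\alpha-L|<1$:

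$$\hat x^{\rm r}_{t|t}=\hat x^{\rm r}_{t|t-1}+g_t(b_t),\qquad u_t=-L\hat x^{\rm r}_{t|t},\qquad \hat x^{\rm r}_{t+1|t}=\alpha\hat x^{\rm r}_{t|t}+u_t,$$

with $\hat x^{\rm r}_{0|-1}=0$. The error signal $s_t=\hat x^{\rm t}_{t|t}-\hat x^{\rm r}_{t|t-1}$ then obeys

$$s_{t+1}=\alpha\big(s_t-g_t(b_t)\big)+\omega_t, \tag{3}$$

where the scaled Kalman innovations $\omega_t$ are i.i.d. nondegenerate Gaussian and independent of the past.

A *memoryless pair of period $T$* consists of Borel maps $f_t:\mathbb R\to\mathbb R^K$ and $g_t:\mathbb R^K\to\mathbb R$ that depend on $t$ only modulo $T$, with $a_t=f_t(s_t)$. It *stabilizes* the plant if (2) holds and

$$\limsup_{H\to\infty}\frac1H\sum_{t<H}\mathbb E s_t^2<\infty. \tag{4}$$

Condition (4) is equivalent to a finite average LQG cost with positive state weight. Indeed, by (3) it bounds the average power of $g_t(b_t)$, which drives a stable filter. Conversely, bounded power of $x_t$ bounds that of $u_t=x_{t+1}-\alpha x_t-w_t$, hence that of $\hat x^{\rm r}_{t|t}$ and $s_t$.

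Let $\mathrm{SNR}_T$ be the infimum of the SNRs at which such a pair exists, and define

$$\Delta_T=\tfrac K2\log(1+\mathrm{SNR}_T)-\log\alpha,\qquad \beta=\alpha^{1/K}.$$

Thus $\beta^2-1$ is the SNR at which (1) holds with equality.

*Remark 1.* For $V=0$, $L=\alpha$ and $T=1$, the loop is $a_t=f(x_t)$, $u_t=-\alpha g(b_t)$. Neither terminal then stores anything, and the observer need not know the controls.

## III. Low-Delay Joint Source–Channel Coding

We first explain why the one-shot SDR is inadequate, and then prepare the two components of our scheme. In this section and in Section IV-A, $C$ denotes absolute constants.

### A. The one-shot criterion

For fixed $K$, one-shot maps attain the optimal SNR exponent [12]. For growing $K$, a standard two-point argument limits them.

Let a standard Gaussian source be sent by a map $f$ of mean energy $E=K\,\mathrm{SNR}$. The set $\{|f|^2\le E+1\}$ has probability at least $1/(E+1)$. Split it into three consecutive parts of equal probability. The outer parts are at distance at least $\sqrt{2\pi}/(3(E+1))$. Pair their points in a measure-preserving way and reveal the pair to the receiver. The two channel inputs are within $2\sqrt{E+1}$ of each other, so they are confused with probability at least $\Pr\{\mathcal N(0,1)>\sqrt{E+1}\}$. Hence

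$$1+\mathrm{SDR}_0\le 1/\mathrm{MMSE}\le C(E+1)^{7/2}e^{E/2}.$$

The criterion $\alpha^2<1+\mathrm{SDR}_0$ therefore certifies at most $\log\alpha\le K\,\mathrm{SNR}/4+O(\log(2+E))$. For any fixed $\mathrm{SNR}\le2$, this misses (1) by an amount linear in $K$.

### B. Refining an integer

Write $\lfloor x\rceil$ for the integer nearest to $x$.

**Lemma 1.** If $Y\sim\mathcal N(y,\kappa^2)$, then $\mathbb E\lfloor Y\rceil^2\le\mathbb EY^2+\frac12+\frac{|y|}{4\kappa^2}$.

*Proof.* Let $q_0(x)=\lfloor x\rceil-x$. Let $q_1,q_2$ be the 1-periodic functions equal to $\frac1{24}-\frac{x^2}2$ and $\frac x{24}-\frac{x^3}6$ on $[-\frac12,\frac12]$. Then $q_2'=q_1$, $q_1'=q_0$ almost everywhere, and $|q_1|,|q_2|\le\frac1{12}$. Writing $Y=y+\kappa U$, Gaussian integration by parts gives

$$\mathbb Eq_0(Y)=\kappa^{-2}\mathbb E[(U^2-1)q_2(Y)],\qquad \mathbb E[\kappa Uq_0(Y)]=\mathbb E[(U^2-1)q_1(Y)].$$

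Expand $(Y+q_0(Y))^2$ and use $\mathbb E|U^2-1|\le\sqrt2$ and $q_0^2\le\frac14$. ∎

Define

$$\sigma=2\left(\frac{\beta^2}{\log(1+\beta^2)}\right)^{1/6},\qquad \lambda=\frac{\beta}{\sqrt{\sigma^2-1}},\qquad \varrho=14\sqrt{\log\sigma}.$$

Then $2\le\sigma\le C\beta$ and $\varrho\sigma^3\le C\beta$.

**Lemma 2.** Let $J\ge2$, and let $n^{(0)},\dots,n^{(J-1)}$ be independent standard Gaussians. There are gains $\theta_k,\kappa_k$ such that the integers

$$m_1=\lfloor-\beta^Jn^{(0)}/\lambda\rceil,\qquad m_{k+1}=m_k-\lfloor\kappa_k(\theta_km_k+n^{(k)})\rceil$$

satisfy

$$\sum_{k<J}\mathbb E(\theta_km_k)^2\le(J-1)(\beta^2-1)+C\beta^2/\sigma^2,\qquad \mathbb Em_J^2\le\sigma^2.$$

Moreover, $m_J$ differs by at most $C$ from a centered Gaussian of variance at most $\sigma^2$.

*Proof.* Put $\bar S=\beta^2-1$ and $\sigma_0=\sigma$, and define

$$y_i=\max(\bar S,1/\sigma_i),\qquad \sigma_{i+1}^2=(1+y_i)\sigma_i^2,\qquad 1+S_i=\frac{\sigma_{i+1}^2}{\sigma_i^2-1}.$$

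We have

$$\textstyle\sum_i\sigma_i^{-2}\le C/\sigma^2. \tag{5}$$

For $\bar S\ge1$ this follows from geometric growth. For $\bar S<1$ it follows from $\sigma\le C$ and $\sigma_{i+1}\ge\sigma_i+\frac13$.

Let $r$ be the least index with $\sigma_r\ge\sigma\beta^{J-1}$, so $1\le r\le J-1$. For $k>r$ set $\theta_k=\kappa_k=0$. For $k\le r$ and $i=r-k$, set

$$\theta_k=\sqrt{S_i}/\sigma_{i+1},\qquad \kappa_k=\sigma_{i+1}\sqrt{S_i}/(1+S_i).$$

Lemma 1 gives $\mathbb Em_1^2\le\beta^{2J}/\lambda^2+1\le\sigma_r^2$. Suppose that $\mathbb Em_k^2\le\sigma_{i+1}^2$. Almost surely $m_{k+1}=\lfloor Y\rceil$, where

$$Y=\frac{m_k}{1+S_i}-\kappa_kn^{(k)},\qquad \mathbb EY^2\le\frac{\sigma_{i+1}^2}{1+S_i}=\sigma_i^2-1.$$

Since $S_i\ge y_i\ge1/\sigma_{i+1}$, we also have

$$\frac{\mathbb E|m_k|}{(1+S_i)\kappa_k^2}\le\frac{1+S_i}{\sigma_{i+1}S_i}\le2.$$

Lemma 1, applied given $m_k$, yields $\mathbb Em_{k+1}^2\le\sigma_i^2$. Hence $\mathbb Em_J^2\le\sigma^2$.

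Without rounding, the same recursion produces a Gaussian of variance at most $\sigma^2$. The rounding error made at level $\sigma_i$ reaches $m_J$ multiplied by $\prod_{l<i}(1+S_l)^{-1}\le\sigma^2/\sigma_i^2$. By (5), these errors total at most $C$.

The total energy is at most $\sum_{i<r}S_i$, and $S_i\le y_i+4\beta^2/\sigma_i^2$. If $\bar S\ge1/\sigma$, then $\sum_{i<r}y_i=(J-1)\bar S$. Otherwise $\sigma\le C$, $y_{r-1}\le1$, and

$$y_i\le\frac{\bar S}{\log\beta^2}\log(1+y_i)+\sigma_i^{-2}.$$

This is clear if $y_i=\bar S$; if not, use $y\le\log(1+y)+y^2$. By minimality of $r$, $\sum_{i<r-1}\log(1+y_i)\le(J-1)\log\beta^2$. So $\sum_{i<r}y_i\le(J-1)\bar S+C$. In both cases (5) completes the proof. ∎

### C. Labels

Let $N=\lceil\sigma^2\rceil$ and $p=\lambda+2\varrho$. Since $\varrho/\lambda\le C/\sigma^2$,

$$p^2\sigma^2\le\beta^2+C\beta^2/\sigma^2,\qquad p^2\le C\beta^2/\sigma^2. \tag{6}$$

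Give each *label* $i\in\mathbb Z$ the center $c(i)=pi$ if $|i|\le N$, and $c(i)=p\,i|i|$ otherwise.

**Lemma 3.** Let $b=c(i)+\lambda e+\nu$ with $|e|\le\frac12$, and let $c(\hat\imath)$ be a center nearest to $b$. If $\hat\imath\ne i$, then $|\nu|\ge\varrho$ and $|i|,|\hat\imath|\le N+1+2|\nu|$.

*Proof.* The other centers are at distance at least $p$ from $c(i)$, and at least $p|i|$ if $|i|>N$. Thus $|\nu|\ge\varrho$, and $|\nu|\ge\varrho|i|\ge|i|$ if $|i|>N$. Finally, $p|\hat\imath-i|\le2|b-c(i)|\le\lambda+2|\nu|$, so $|\hat\imath-i|\le1+|\nu|$. ∎

Labels above $N$ will report earlier decoding errors. List the triples $(i,i',m)\in\mathbb Z^3$ in nondecreasing order of $R=\max(|i|,|i'|,|m|)$. Let $\langle i,i',m\rangle$ be $(N+R)^2$ plus the position of the triple in this list. This map is injective, and

$$(N+R)^2<\langle i,i',m\rangle\le9(N+R)^3. \tag{7}$$

## IV. Control via Memoryless Maps

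We first describe a memoryless decoder together with an encoder that keeps an internal state. That state is removed in Section IV-A.

Let $K\ge2$ and $J=KT$, so that $\beta^J=\alpha^T$. Choose $\delta$ so large that $\sum_{i=1}^T\omega_i/(\delta\alpha^i)$ has variance at most $\min(\frac14,\lambda^{-2})$. Assign a value $v(i)$ to each label by

$$v(i)=\delta\alpha^Ji\quad(|i|\le N),\qquad v(\langle i,i',m\rangle)=\alpha^T\big(\psi(i)-\psi(i')\big)+\delta\alpha^Jm,$$

where $\psi(i)=v(i)-\delta\alpha^Tc(i)/\lambda$. Set $v=0$ on unused labels. By (7), this recursion is well defined.

Below, $C'$ denotes constants that may depend on all design parameters. By (7), $\Psi(l)=\max_{|i|\le l}|\psi(i)|$ satisfies $\Psi(l)\le2\alpha^T\Psi(\sqrt l)+C'l^2$ for $l\ge1$. Induction gives

$$|\psi(i)|\le C'(1+i^2). \tag{8}$$

**Scheme 1.** At time $t$, let $j\in\{1,\dots,T\}$ satisfy $j\equiv t \pmod T$. The $K$ *active stages* are the indices $k\in\{1,\dots,J\}$ with $k\equiv j\pmod T$. Each has its own channel use, with input $a^{(k)}$, noise $n^{(k)}$ and output $b^{(k)}$.

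The internal state $\xi$ consists of $j$, a real number $\zeta$, two labels $\iota,\hat\iota$, and an integer $m_k$ for each active stage. It represents the error signal as

$$s_t=\Gamma(\xi)=\alpha^j\big(\delta\zeta+\psi(\iota)-\psi(\hat\iota)\big)+\delta\sum_{k\text{ active}}\alpha^km_k. \tag{9}$$

**Observer/Transmitter:**

- In each active stage $k<J$, sends $a^{(k)}=\theta_km_k$.
- If $j=T$, sends $a^{(J)}=c(\iota^+)+\lambda\zeta$, where

$$\iota^+=\begin{cases}m_J,&\hat\iota=\iota,\ |m_J|\le N,\\ \langle0,0,m_J\rangle,&\hat\iota=\iota,\ |m_J|>N,\\ \langle\iota,\hat\iota,m_J\rangle,&\hat\iota\ne\iota.\end{cases}$$

**Controller/Receiver:** Forms $g_j(b)$ as the sum of

- $\delta\alpha^k\lfloor\kappa_kb^{(k)}\rceil$ for each active stage $k<J$;
- $\psi(\hat\iota^+)+\delta\alpha^Tb^{(J)}/\lambda$ if $j=T$, where $c(\hat\iota^+)$ is the center nearest to $b^{(J)}$.

**Update:**

- For each active $k<J$, set $m_{k+1}=m_k-\lfloor\kappa_kb^{(k)}\rceil$.
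- If $j<T$, add $\omega_t/(\delta\alpha^{j+1})$ to $\zeta$ and keep the labels.
- If $j=T$, write $-\alpha^Tn^{(J)}/\lambda=m_1+e$ with $m_1\in\mathbb Z$ and $|e|\le\frac12$. Replace $(\zeta,\iota,\hat\iota)$ by $(e+\omega_t/(\delta\alpha),\iota^+,\hat\iota^+)$.

The update preserves (9) under the dynamics (3). This is immediate for the stages $k<J$. When $j=T$, the remaining terms of (9) sum to $v(\iota^+)+\delta\alpha^T\zeta$. Subtracting the decoder's stage-$J$ term leaves $\psi(\iota^+)-\psi(\hat\iota^+)+\delta(m_1+e)$, as required.

**Theorem 1 (Achievable).** There is an absolute constant $c$ such that, for all $\alpha>1$ and all integers $K,T\ge1$,

$$\Delta_T\le\frac cT\left(\frac{\log(1+\beta^2)}{\beta^2}\right)^{1/3}\le\frac cT.$$

**Theorem 2 (Lower bound).** For $K\ge2$ and $\alpha_0>1$ there is $c'=c'(K,\alpha_0)>0$ such that, for all $\alpha\ge\alpha_0$ and $T\ge1$,

$$\Delta_T\ge\frac{c'}{T\beta\log^{3/2}(2T\beta)}.$$

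The bound remains valid if only the decoder is memoryless with period $T$, while the encoder is any causal, possibly randomized, rule with access to past channel outputs.

**Corollary 1.**

1. For every $K$ and SNR, a time-invariant memoryless pair stabilizes the plant whenever $\alpha^2<e^{-2c}(1+\mathrm{SNR})^K$.
2. Memoryless pairs of some finite period stabilize the plant whenever $\alpha^2<(1+\mathrm{SNR})^K$. For $K\ge2$, no fixed period reaches this limit.
3. For fixed $\alpha$ and $K\ge2$, $\Delta_T=T^{-1+o(1)}$ as $T\to\infty$.

### A. Proof of Theorem 1

For $K=1$, linear maps give $\Delta_T=0$ [3], [4]. Let $K\ge2$.

*Step 1: Energy.* Start Scheme 1 from an arbitrary internal state, and consider a time at least $2J$ steps later. All the integers $m_k$ have by then been generated as in Lemma 2.

When $j=T$, $\zeta$ is a symmetric rounding residual $e$ plus a centered Gaussian of variance at most $\min(\frac14,\lambda^{-2})$. Hence $\mathbb E\zeta=0$, $\mathbb E\zeta^2\le1$ and $\mathbb E\zeta^4\le C$. The residual comes from stage $J$ at time $t-T$. The integer $m_J$ depends only on stage $J$ at time $t-KT$ and on noises of other stages. Since $K\ge2$, $\zeta$ and $m_J$ are independent, and

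$$\mathbb E(pm_J+\lambda\zeta)^2\le p^2\sigma^2+\lambda^2.$$

This accounts for the first case in the definition of $\iota^+$. Let $\mathcal X$ be the event that one of the other two cases occurs.

The output that produced $(\iota,\hat\iota)$ has the form in Lemma 3, with $\nu$ centered Gaussian of variance at most 2. Therefore $\mathcal X\subset\{|\nu|\ge\varrho\}\cup\{|m_J|>N\}$. Lemma 2 gives $\mathbb E|m_J|^{48}\le C\sigma^{48}$, so

$$\Pr(\mathcal X)\le2e^{-\varrho^2/4}+C\sigma^{-48}\le C\sigma^{-48}.$$

On $\mathcal X$, Lemma 3 and (7) give

$$|a^{(J)}|\le Cp\,(N+|\nu|+|m_J|)^6+p|\zeta|.$$

The right side has fourth moment at most $Cp^4\sigma^{48}$. By Cauchy–Schwarz, $\mathbb E[(a^{(J)})^2;\mathcal X]\le Cp^2$.

Combining these estimates with (6) and Lemma 2, we obtain bounds $\mathbb E|a_t|^2\le\mathcal E_j$ with

$$\sum_{j=1}^T\mathcal E_j\le J(\beta^2-1)+C\beta^2/\sigma^2. \tag{10}$$

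Moreover, $\psi(\iota)-\psi(\hat\iota)$ is either zero or, by Lemma 3 and (8), at most $C'(1+\nu^2)$ in magnitude. Hence $\mathbb E\Gamma(\xi_t)^2\le C'$. None of these bounds depends on the initial state.

*Step 2: Removing the encoder's memory.* Let $P$ be the transition operator of the Markov chain $\xi_t$, and let $a(\xi)$ be the channel input in state $\xi$. For $\eta>0$, put

$$F=|a|^2+\eta\Gamma^2,\qquad \mathcal V=\sum_{t<2J}P^tF.$$

The updates grow at most polynomially in the state and the noises, so $\mathcal V$ is finite and of polynomial growth. Since $T$ divides $2J$, Step 1 gives, at every state of phase $j$,

$$P\mathcal V+F=\mathcal V+P^{2J}F\le\mathcal V+\mathcal E_j+\eta C'. \tag{11}$$

Fix $j$ and $s\in\mathbb R$. For each choice of the integer coordinates of $\xi$, exactly one $\zeta$ gives $\Gamma(\xi)=s$. Let $\mathcal V_j(s)$ be the infimum of $\mathcal V$ over these countably many representations. Let $\xi_j(s)$ be the first of them, in a fixed enumeration, with $\mathcal V\le\mathcal V_j(s)+\eta$. Define the Borel map

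$$f_j(s)=a(\xi_j(s)).$$

Now run the memoryless pair $(f_j,g_j)$. Given $s_t$, the next error has the law of $\Gamma(\xi')$, where $\xi'$ is one step of the chain from $\xi_j(s_t)$. Since $\mathcal V_{j+1}(\Gamma(\xi'))\le\mathcal V(\xi')$, with indices modulo $T$, (11) yields

$$\mathbb E[\mathcal V_{j+1}(s_{t+1})\mid s_t]+|a_t|^2+\eta s_t^2\le\mathcal V_j(s_t)+\mathcal E_j+\eta(1+C').$$

Each $\mathcal V_j$ is nonnegative and of polynomial growth, and $s_0$ is Gaussian. Summing over time proves (4) and bounds the average energy by $\frac1T\sum_j\mathcal E_j+\eta(1+C')$.

Let $\eta\to0$. By (10) and $\log(1+x)\le x$,

$$\Delta_T=\frac K2\log\frac{1+\mathrm{SNR}_T}{\beta^2}\le\frac{K(\mathrm{SNR}_T-\beta^2+1)}{2\beta^2}\le\frac C{T\sigma^2}.$$

Substituting the value of $\sigma$ proves the theorem. ∎

### B. Proof of Theorem 2

Near capacity, the channel output must be almost Gaussian and almost independent of the residual error. We show that this forces the decoder to be nearly Lipschitz. At a coarse resolution, such a decoder removes little more uncertainty than repetition does, which is not enough.

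Suppose that (2) and (4) hold, and put

$$\epsilon=\tfrac K2\log(1+\mathrm{SNR})-\log\alpha,\qquad \bar\beta=\sqrt{1+\mathrm{SNR}}.$$

By raising the SNR if necessary, we may assume $\epsilon>0$. Let $\Lambda=\log(1/\epsilon)$.

For $K\ge2$, the ratio $K(\alpha^{2/K}-1)/(\alpha^2-1)$ is below 1 for $\alpha>1$ and tends to zero as $\alpha\to\infty$. Hence there are $\eta\in(0,\frac1{10}]$ and $\epsilon_0\in(0,1/e]$, depending only on $K$ and $\alpha_0$, such that $\epsilon\le\epsilon_0$ implies

$$K\,\mathrm{SNR}\le(1-3\eta)(\alpha^2-1). \tag{12}$$

We derive a contradiction from

$$\epsilon\le\epsilon_0,\qquad T\epsilon\beta\Lambda^{3/2}\le c_0, \tag{13}$$

for a sufficiently small $c_0=c_0(K,\alpha_0)$. This suffices. If $\epsilon\le\epsilon_0$ and the second inequality fails, then $\sqrt\epsilon$ is at least a constant times $1/(T\beta)$. So $\Lambda$ is at most a constant times $\log(2T\beta)$, and the theorem follows.

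Under (13), $\beta\le\bar\beta\le2\beta$ and $\log\bar\beta\le\Lambda$. A tolerance $\tau\in(0,\eta/10]$ is fixed in Lemma 5, before $c_0$. From now on $C$ may depend on $K,\eta,\tau$, whereas $C_K$ depends only on $K$.

*Step 1: A stationary loop.* We use occupation measures [15]. For each phase $j$, average the laws of $(s_t,a_t)$ over the times $t\equiv j\pmod T$ up to a horizon. By (2) and (4) these averages are tight. Along a common subsequence they converge weakly to laws of pairs $(X_j,A_j)$ with

$$\mathbb EX_j^2<\infty,\qquad \sum_j\mathbb E|A_j|^2\le TK\,\mathrm{SNR}.$$

Let $B_j$ be the channel output for input $A_j$, and let $Z_j=X_j-g_j(B_j)$. For bounded continuous $\varphi$, the map

$$(x,a)\mapsto\mathbb E\varphi\big(\alpha(x-g_j(a+n))+\omega\big)$$

is bounded and continuous, because $n$ has a density. Hence $X_{j+1}$ has the law of $\alpha Z_j+\omega$, with $\omega$ independent and indices modulo $T$.

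In particular, $Z_j$ has finite variance and $h(X_j)$ is finite. Also $h(Z_j|B_j)=h(X_j)-I(X_j;B_j)$ is finite, so $Z_j$ has a density.

Let $\gamma$ be the density of $\mathcal N(0,\bar\beta^2I_K)$, and define the loss

$$\ell_j=I(Z_j;B_j)+\mathrm{KL}(P_{B_j}\|\gamma).$$

We have

$$h(X_{j+1})\ge\log\alpha+h(Z_j)=\log\alpha+h(X_j)-I(X_j;B_j)+I(Z_j;B_j),$$

$$I(X_j;B_j)\le I(A_j;B_j)=K\log\bar\beta+\frac{\mathbb E|A_j|^2-K\,\mathrm{SNR}}{2\bar\beta^2}-\mathrm{KL}(P_{B_j}\|\gamma).$$

Summing over $j$ gives $\sum_j\ell_j\le T\epsilon$. Set $q_j=\beta\sqrt\Lambda\,(\ell_j+\epsilon)$. By (13),

$$\Lambda\sum_jq_j\le2c_0. \tag{14}$$

We drop the index $j$ in Steps 2–4.

*Step 2: The width of the residual.* Let $\mathsf d(P,Q)=\|\sqrt P-\sqrt Q\|_2$ be the Hellinger distance, so that $\mathsf d^2\le\mathrm{KL}$. Put $\|s\|=\mathsf d(P_Z,P_{Z+s})$. This function is continuous, vanishes at zero, and tends to $\sqrt2$ at infinity. Hence

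$$D=\max\left\{\frac{|s|}{2(\|s\|+\tau)}:\ \|s\|\le\eta\right\}$$

is attained and positive. Throughout, $U$ is an independent standard Gaussian. The next lemma is a Hellinger form of the Cramér–Rao bound; compare [16].

**Lemma 4.** If $r\ge D/\eta$, then $\mathrm{mmse}(Z\mid Z+rU)\ge(1-\eta)D^2$.

*Proof.* Let $s$ attain the maximum, so $\|s\|\le|s|/(2D)$ and $0<|s|\le2.2\eta D$. Put $Y=Z+rU$, and let $P$ and $Q$ be the laws of $(Z,Y)$ and $(Z+s,Y)$. Their affinity $\int\sqrt{PQ}$ equals $(1-\|s\|^2/2)e^{-s^2/(8r^2)}$. Therefore

$$\mathsf d^2(P,Q)\le\|s\|^2+\frac{s^2}{4r^2}\le(1+\eta^2)\frac{s^2}{4D^2}.$$

Let $m$ denote the MMSE. The statistic $z-\mathbb E[Z|Y=y]-s/2$ has mean $-s/2$ under $P$ and $s/2$ under $Q$. Its second moment is $m+s^2/4$ under both. Cauchy–Schwarz gives $s^2\le4\,\mathsf d^2(P,Q)(m+s^2/4)$. Hence

$$m\ge\frac{D^2}{1+\eta^2}-1.21\eta^2D^2\ge(1-\eta)D^2.\qquad∎$$

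*Step 3: The decoder is nearly Lipschitz.*

**Lemma 5.** If $\tau$ and then $c_0$ are small enough, there is a set $\mathcal C\subset\mathbb R^K$ with $\Pr\{B\notin\mathcal C\}\le Cq$ and

$$\Pr\{B\in\mathcal C\}\operatorname{Var}(g(B)\mid B\in\mathcal C)\le(1-2\eta)(\alpha^2-1)D^2.$$

*Proof.* Let $p_B$ be the density of $B$, and define

$$\mathcal G=\big\{b:\ \mathsf d(P_{Z|B=b},P_Z)\le\tau,\ \ |\log(p_B(b)/\gamma(b))|\le\tau^2\big\}.$$

We have $\mathsf d^2(p_B,\gamma)\le\ell$ and $\mathbb E\,\mathsf d^2(P_{Z|B},P_Z)\le\ell$. By Markov's inequality, $\mathcal G^c$ has measure at most $C\ell$ under both $p_B$ and $\gamma$.

*Local bound.* Put $\chi=\sqrt{\mathrm{SNR}}/\bar\beta<1$. Suppose that $b$, $b'$ and their midpoint $\bar b$ lie in $\mathcal G$. By Bayes' formula, the posteriors of $A$ at $b$ and $b'$ have affinity

$$e^{-|b-b'|^2/8}\frac{p_B(\bar b)}{\sqrt{p_B(b)p_B(b')}}\ge\exp\left(-\frac{\chi^2|b-b'|^2}8-2\tau^2\right).$$

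Their Hellinger distance is thus at most $\chi|b-b'|/2+2\tau$. By data processing, the same holds for the posteriors of $X$. The posterior of $X$ at $b$ is within $\tau$ of $P_{Z+g(b)}$, and likewise at $b'$. Hence

$$\|g(b)-g(b')\|\le\chi|b-b'|/2+4\tau.$$

If also $|b-b'|\le\eta$, the right side is at most $\eta$. The definition of $D$ then gives

$$|g(b)-g(b')|\le D(\chi|b-b'|+10\tau)\le2\eta D. \tag{15}$$

*Global bound.* We use the Gaussian rotation of Maurey and Pisier [17]. Let $Y,Y'$ be independent with law $\gamma$, and put

$$Y_\theta=Y\cos\theta+Y'\sin\theta,\qquad R=(|Y|^2+|Y'|^2)^{1/2}.$$

Divide $[0,\pi/2]$ into $n$ equal parts, where $n$ is the least power of two that is at least $\max(1,2R/\eta)$. Consecutive points $Y_\theta$ are then within $\eta$ of each other.

For a fixed $n$, each such point has law $\gamma$. Each midpoint of consecutive points is centered Gaussian with density at most $2^{K/2}\gamma$. Also, $R\le C\beta\sqrt\Lambda$ except with probability $\epsilon$. Take a union bound over all powers of two up to $C\beta\sqrt\Lambda$ and all their points and midpoints. Except with probability $Cq$, they all lie in $\mathcal G$, and (15) gives

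$$|g(Y)-g(Y')|\le2\eta Dn\le8D(1+R).$$

Since $\Pr\{|Y'|\le\sqrt{2K}\bar\beta\}\ge\frac12$, Fubini's theorem provides a point $y'$ such that

$$\mathcal C=\big\{b\in\mathcal G:\ |g(b)-g(y')|\le8D(1+\sqrt{2K}\bar\beta+|b|)\big\}$$

satisfies $\gamma(\mathcal C^c)\le Cq$. As $p_B\le2\gamma$ on $\mathcal G$, also $\Pr\{B\notin\mathcal C\}\le Cq$.

*Variance.* Let $F=(g-g(y'))\mathbf 1_{\mathcal C}$. Then $\|F\|_{L^4(\gamma)}\le C_K\beta D$, and the quantity in the lemma is at most $e^{\tau^2}\operatorname{Var}_\gamma F$. Since $\beta^2\le\alpha$, this proves the lemma for all $\alpha$ above some $\alpha_1(K)$.

For $\alpha_0\le\alpha\le\alpha_1(K)$, $\beta$ is bounded. For $\theta\in(0,\pi/2)$, the Hermite expansion of $F$ gives

$$2(1-\cos\theta)\operatorname{Var}_\gamma F\le\mathbb E\big(F(Y)-F(Y_\theta)\big)^2.$$

Outside an event of probability $\pi_\theta\le Cq+\Pr\{|Y-Y_\theta|>\eta\}$, both points lie in $\mathcal C$ and (15) applies to them. Moreover, $\chi^2\,\mathbb E|Y-Y_\theta|^2=2(1-\cos\theta)K\,\mathrm{SNR}$. The inequalities of Minkowski and Hölder yield

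$$\frac{\sqrt{\operatorname{Var}_\gamma F}}D\le\sqrt{K\,\mathrm{SNR}}+\frac{10\tau+C_K\beta\,\pi_\theta^{1/4}}{\sqrt{2(1-\cos\theta)}}.$$

As $\theta\to0$, $\Pr\{|Y-Y_\theta|>\eta\}$ vanishes faster than any power of $\theta$. So the last term can be made as small as desired by choosing first $\theta$, then $\tau$, and then $c_0$, using (14). These choices depend only on $K$ and $\alpha_0$. Now (12) completes the proof. ∎

*Step 4: Information at a coarse resolution.*

**Lemma 6.** For every $M>0$,

$$I(X+MU;B)\le\frac{(1-2\eta)(\alpha^2-1)D^2}{2M^2}+Cq\Lambda.$$

*Proof.* Let $E=\mathbf 1\{B\notin\mathcal C\}$ and $\pi=\Pr\{E=1\}\le Cq$. Since $\epsilon\le q\le2c_0$, we have $H(E)\le Cq\Lambda$. Also,

$$I(X+MU;B)\le H(E)+I(X+MU;B\mid E).$$

For $E=0$, reveal $Z$ and use the Gaussian maximum-entropy bound:

$$I(X+MU;B\mid E=0)\le I(Z;B\mid E=0)+\frac{\operatorname{Var}(g(B)\mid E=0)}{2M^2}.$$

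After multiplication by $1-\pi$, the first term is at most $I(Z;B)\le\ell$. Lemma 5 bounds the second.

For $E=1$, the chain $X+MU\to A\to B$ remains Markov. Let $\phi$ be the standard Gaussian density on $\mathbb R^K$. Using $\gamma$ as the reference output law,

$$\pi I(A;B\mid E=1)\le\mathbb E\left[E\log\frac{\phi(B-A)}{\Pr\{E=1|A\}\,\gamma(B)}\right]\le H(E)+\pi K\log\bar\beta+\mathbb E\frac{E|B|^2}{2\bar\beta^2}.$$

Finally, the variational formula for divergence gives

$$\mathbb E\frac{E|B|^2}{4\bar\beta^2}\le\pi\Lambda+\mathbb E\left(\frac{|B|^2}{4\bar\beta^2}-\Lambda\right)^{\!+}\le\pi\Lambda+\ell+\log(1+2^{K/2}\epsilon).$$

Each of these error terms is at most $Cq\Lambda$. ∎

*Step 5: The balance over one period.* Put

$$M=\frac\alpha\eta\max_jD_j,\qquad H_r(X)=h(X+rU)-h(rU)=I(X;X+rU).$$

Adding independent noise increases entropy, and conditioning reduces it. Hence

$$H_{M/\alpha}(Z_j)=H_M(\alpha Z_j)\le H_M(X_{j+1}),\qquad H_M(X_j)\le H_M(Z_j)+I(X_j+MU;B_j).$$

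Summing over the period gives

$$\sum_j\big[H_{M/\alpha}(Z_j)-H_M(Z_j)\big]\le\sum_jI(X_j+MU;B_j). \tag{16}$$

The I–MMSE identity [14] states that, for $Z$ of finite variance,

$$\frac{d}{d\rho}I(Z;\sqrt\rho Z+U)=\tfrac12\,\mathrm{mmse}(Z\mid\sqrt\rho Z+U).$$

Integrate it over $M^{-2}\le\rho\le\alpha^2M^{-2}$, where Lemma 4 applies. The $j$th term on the left of (16) is then at least $(1-\eta)(\alpha^2-1)D_j^2/(2M^2)$. Lemma 6 and (14) now give

$$\frac{\eta^3}2(1-\alpha_0^{-2})\le\frac{\eta(\alpha^2-1)}{2M^2}\sum_jD_j^2\le C\Lambda\sum_jq_j\le2Cc_0.$$

This is false for small $c_0$. So (13) is impossible, which proves Theorem 2. ∎

## V. Discussion and Future Research

The one-shot SDR treats all errors of the same size alike. In closed loop, a large error with a simple arithmetic description can be cheap to correct at the next sample. This is why maps designed for the loop avoid a loss that grows with $K$. Theorem 2 shows that for $K\ge2$ this mechanism cannot fully replace a clock or memory in the decoder.

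The dependence on the period is settled up to a logarithmic factor, but the dependence on the SNR is not. For fixed $K\ge2$ and $T$, and $\mathrm{SNR}=\beta^2-1\to\infty$, our bounds place $\Delta_T$ between $\mathrm{SNR}^{-1/2-o(1)}$ and $\mathrm{SNR}^{-1/3+o(1)}$. We do not know the true exponent. Nor do we know whether $\Delta_1\to0$ as $K\to\infty$ with $\beta$ fixed, since $c'$ depends on $K$.

Scheme 1 relies on exact knowledge of $\alpha$, and its state occupies a range of order $\alpha^{KT}$ or more. It remains to determine how much of the gain survives under a prescribed LQG cost or a continuity requirement on the maps, and for vector plants.
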